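\documentclass[oneside,english]{amsart}
\usepackage{mathrsfs,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem*{thm*}{Theorem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathscr{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Strong convergence without the domain condition]{Rational functions in
strongly convergent variables: removing the domain condition for non-resonant
free limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yin showed that strong convergence $x^{(n)}\to x$ passes from polynomials to a
non-commutative rational function $r$, provided that the inverses in some
formula for $r$ are bounded at $x$. We remove this condition when $x$ is a tuple
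of free normal elements without atoms, and also when $x$ is the sum of such a
tuple and an arbitrary tuple free from it. For every $r$, the norm of
$r(x^{(n)})$ then converges in $[0,\infty]$ to the norm of $r(x)$. The traces
converge if $r(x)$ is bounded, and self-adjoint evaluations have no spectral
outliers even if $r(x)$ is unbounded.

For free normal elements with atoms, the same holds for every $r$ that can be
evaluated at $x$, provided that no non-trivial combination of the masses of the
atoms with non-negative integer coefficients is an integer. For free
self-adjoint tuples with at least one atomless entry, this arithmetic condition
is also necessary.
\end{abstract}
\maketitle

\section{Introduction}

Haagerup and Thorbj{\o}rnsen \cite{HT05} discovered that the norm of a
polynomial in independent GUE matrices converges almost surely to the norm of
the same polynomial in free semi-circular elements. Male \cite{Mal12} added
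deterministic matrices to the GUE family, and Collins and Male \cite{CM14} did
the same for Haar unitaries. These results produce many different limits, so it
is useful to work with an abstract notion.

\begin{defn}
Let $x^{(n)}$ and $x$ be $m$-tuples in $\mathrm{C}^*$-probability spaces
$(\mathcal A^{(n)},\tau^{(n)})$ and $(\mathcal A,\tau)$ with faithful traces. We
say that $x^{(n)}$ \emph{converges strongly} to $x$ if the trace and the norm of
$p(x^{(n)},x^{(n)*})$ converge to those of $p(x,x^*)$ for every polynomial $p$.
\end{defn}

Yin \cite{Yin18} proved that $p$ may be replaced by a rational function $r$
whose domain contains the limit. This means that $r$ has a formula in which all
the inverses exist as bounded operators. Many natural operators are given by
formulas without this property. For instance, let $x_1,x_2$ be self-adjoint and
injective, but not invertible. Then $x_1^{-1}+x_2^{-1}$ is still a self-adjoint
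affiliated operator, and $(x_1^{-1}+x_2^{-1}+\mathrm i)^{-1}$ is a contraction.

Later work has addressed such evaluations in two ways. First, Mai, Speicher and
Yin \cite{MSY23} characterized the tuples at which every rational function can
be evaluated as an affiliated operator. Collins, Mai, Miyagawa, Parraud and Yin
\cite{CMMPY} then proved convergence in distribution for these evaluations. This
gives no upper bound on norms and does not exclude outliers.

Secondly, for two particular limits, a rational function with a bounded value is
known to have a formula with bounded inverses. For free Haar unitaries this comes
from the solution of a conjecture of Connes by Duchamp and Reutenauer \cite{DR97}
and from its extension by Linnell \cite{Lin00}. For free semi-circular elements
it is due to Miyagawa \cite{Miy21}. Combined with \cite{Yin18}, these theorems
remove the domain condition for those two limits, and they are the closest
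earlier results we know. They exploit the particular distribution: in the
semi-circular case even square integrability of $r(x)$ forces boundedness
\cite{Miy26}. For general distributions this already fails for $r(x)=x^{-1}$.

Here we allow general distributions, and also tuples whose entries are not free.

\begin{defn}\label{def:adm}
A tuple $x=(x_1,\dots,x_m)$ in a von Neumann algebra $\M$ with a faithful normal
tracial state $\tau$ is \emph{admissible} if each index $i$ is of one of the
following types.
\begin{enumerate}
\item[(a)] The element $x_i$ is normal and $*$-free from the family
$(x_j)_{j\ne i}$.
\item[(b)] We have $x_i=y_i+c_iz_id_i$ in $\M$, where $c_i,d_i$ are invertible,
and $z_i$ is normal, has no atoms, and is $*$-free from the family
$y_i,c_i,d_i,(x_j)_{j\neq i}$.
\end{enumerate}
For type (a) we put $z_i=x_i$, $y_i=0$ and $c_i=d_i=1$. Let $e_{i\lambda}$ be the
kernel projection of $z_i-\lambda$, and let $t_{i\lambda}=\tau(e_{i\lambda})$.
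The \emph{atoms} of $x$ are the pairs $(i,\lambda)$ with $t_{i\lambda}>0$; they
occur only for type (a). We call $x$ \emph{resonant} if
\[
\sum_{\text{atoms}}n_{i\lambda}t_{i\lambda}\in\mathbb Z
\]
for some finitely supported, non-zero family of integers $n_{i\lambda}\ge0$.
\end{defn}

A tuple without atoms is non-resonant. A tuple with exactly one atom is
non-resonant if and only if the mass of that atom is irrational.

We say that $r$ is \emph{defined} at $y$ if it can be evaluated at $y$ with
inverses taken among affiliated operators. The precise definition is in Section
2. We write $\|r(y)\|=\infty$ if $r(y)$ is unbounded or not defined.

\begin{thm*}
Let $x^{(n)}$ converge strongly to an admissible non-resonant tuple $x$. Let $r$
be a rational function defined at $x$; if $x$ has no atoms, every rational
function is defined at $x$. Then the following hold.
\begin{enumerate}
\item $\lim_{n\to\infty}\|r(x^{(n)})\|=\|r(x)\|$ in $[0,\infty]$.
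\item If $r(x)$ is bounded, then $x$ lies in the domain of $r$, and so does
$x^{(n)}$ for large $n$. Moreover, $(x^{(n)},r(x^{(n)}))$ converges strongly to
$(x,r(x))$. In particular, $\tau^{(n)}(r(x^{(n)}))\to\tau(r(x))$.
\item If $r(x)$ and all $r(x^{(n)})$ are defined and self-adjoint, bounded or
not, then the closures of their spectra in the circle $\mathbb R\cup\{\infty\}$
converge in the Hausdorff distance.
\end{enumerate}
\end{thm*}

For self-adjoint or unitary variables, a rational expression in $(x,x^*)$ is a
rational expression in $x$. Other $*$-expressions are covered whenever the tuple
of real and imaginary parts satisfies the hypothesis.

The arithmetic condition is sharp. If $x$ is a resonant tuple of free
self-adjoint elements, one of which has no atoms, then (1) fails for some $r$ and
some $x^{(n)}$ (Theorem \ref{thm:sharp}). For example, take a free Poisson
element with an atom of mass $t$ and a semi-circular element free from it. The
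conclusion holds for all sequences with this limit exactly when $t$ is
irrational.

The proof shows that if $r(x)$ is bounded, then so is the inverse of a smallest
linear pencil representing $r$. Its analytic part is a Kronecker theorem for
arbitrary tracial free products, which follows the strategy of
\cite{DR97,Lin00,Miy21}. Two further points are needed. The letters in the
expansion of a bounded element are shown to be conditional expectations, and
hence bounded whatever the distributions are. Then we divide by
$z_i\otimes1-1\otimes z_i$ modulo bounded operators, and this is where the atoms
enter.

Since the theorem is deterministic, it applies to random matrices on a single
event of probability one.

\begin{cor}
Let $(D_1^{(n)},\dots,D_m^{(n)})$ be deterministic Hermitian $n\times n$ matrices
that converge strongly to $(D_1,\dots,D_m)$. Consider either of the following
models.
\begin{enumerate}
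\item[(i)] $x_i^{(n)}=D_i^{(n)}+\varepsilon G_i^{(n)}$, with independent GUE
matrices $G_i^{(n)}$ and a fixed $\varepsilon>0$.
\item[(ii)] $x_i^{(n)}=U_i^{(n)}D_i^{(n)}U_i^{(n)*}$, with independent Haar
unitaries $U_i^{(n)}$, where the $D_i$ have no atoms.
\end{enumerate}
Then, almost surely, the conclusions of the theorem hold simultaneously for all
rational functions.
\end{cor}

Indeed, these models converge strongly almost surely by \cite{Mal12,CM14}, and
their limits are of type (b) and of type (a), respectively. In (i), the $D_i$ may
commute, have atoms, or satisfy any other relations.

\section{Rational functions and their structure in free products}

In this section we fix the meaning of evaluation, prove the Kronecker theorem,
and determine the linear relations among the entries of the inverse of a pencil.

Let $\R$ be the free field over $\C$ in the variables $X_1,\dots,X_m$. A
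\emph{pencil} is a matrix $A=A_0+\sum_{i=1}^mA_iX_i$ with complex matrices $A_i$.
We use two results of Cohn \cite[Ch.~7]{Coh06}, \cite{CR99}.
\begin{itemize}
\item A $k\times k$ polynomial matrix is invertible over $\R$ if and only if it
is \emph{full}. This means that it is not the product of a $k\times(k-1)$ and a
$(k-1)\times k$ polynomial matrix.
\item Every $r\in\R$ has a \emph{representation} $r=uA^{-1}v$, where $A$ is a
full pencil, $u$ is a complex row and $v$ is a complex column.
\end{itemize}

We regard each tracial $\mathrm C^*$-probability space as a subalgebra of a
tracial von Neumann algebra $\M$. The algebra $\U$ of operators affiliated with
$\M$ contains $L^2(\M)$. Matrices over $\U$ have a von Neumann rank, normalized so
that the $k\times k$ identity has rank $k$. Only the zero matrix has rank zero,
and a square matrix is invertible over $\U$ if and only if its kernel is trivial.

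For a tuple $y$ in $\M$, we call a square pencil $A$ \emph{invertible at $y$} if
$A(y)$ is invertible over $\U$. Such a pencil is full. A function $r$ is
\emph{defined at $y$} if it has a representation with $A$ invertible at $y$, and
we then put $r(y)=uA(y)^{-1}v$. The first lemma shows that this value does not
depend on the representation.

\begin{lem}\label{lem:eval}
Let $r=uA^{-1}v=u'A'^{-1}v'$ be representations of sizes $k$ and $k'$, with $A'$
invertible at $y$. Put $\rho=u'A'(y)^{-1}v'$. Then
\begin{equation}\label{eq:rank}
\rank\begin{pmatrix}A(y)&v\\u&\rho\end{pmatrix}\le k .
\end{equation}
If $A$ is invertible at $y$, then \eqref{eq:rank} forces $\rho=uA(y)^{-1}v$.
\end{lem}

\begin{proof}
The pencil
\[
\begin{pmatrix}A&0&v\\0&A'&v'\\u&-u'&0\end{pmatrix}
\]
has Schur complement zero over $\R$. So it is not full, and its rank at $y$ is at
most $k+k'$. Eliminating $A'(y)$ gives \eqref{eq:rank}. For the last assertion,
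eliminate $A(y)$ as well.
\end{proof}

The usual block formulas for sums, products and inverses (see \cite{HMS18}) show
that the functions defined at $y$ form a ring $\R_y$, on which evaluation is a
homomorphism. They also show that a square matrix over $\R_y$ with an invertible
value has its inverse over $\R_y$.

We say that $y$ \emph{lies in the domain} of $r$ if $r$ has a representation with
$A(y)^{-1}$ bounded. This implies the domain condition of \cite{Yin18}. Indeed,
$A(y)^{-1}=(A(y)^*A(y))^{-1}A(y)^*$, and Gaussian elimination on a positive
invertible matrix only involves invertible pivots.

We now turn to a tracial free product $M=M_1*M_2$. For $j\in\{1,2\}$, let $j'$ be
the other index, and let $M_j^\circ$ be the set of elements of $M_j$ with trace
zero. A \emph{word} is an alternating product of elements of $M_1^\circ$ and
$M_2^\circ$, and $1$ is the empty word. On $L^2(M)$, let $P_0$ be the projection
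onto $\C1$, and let $Q_j$ be the projection onto the closed span of the words
ending in $M_j^\circ$. Thus $P_0+Q_1+Q_2=1$. Put $\F_j=(1-Q_j)L^2(M)$.

Multiplication is isometric on the tensor product of $\F_j$ with the closed span
of the words beginning in $M_j^\circ$. In particular,
$Q_jL^2(M)=\F_j\otimes L^2(M_j)^\circ$. Left multiplication by $M_{j'}$ commutes
with $Q_j$, and therefore
\begin{equation}\label{eq:comm}
[Q_1,y]=yP_0-P_0y\quad(y\in M_1),\qquad [Q_1,y]=0\quad(y\in M_2).
\end{equation}
We identify $\xi\otimes\zeta$ with the operator
$\xi P_0\zeta:\eta\mapsto\tau(\zeta\eta)\xi$. In this way the finite rank
operators become the algebraic tensor product $L^2(M)\otimes L^2(M)$.

\begin{thm}\label{thm:kron}
If $r\in M$ and $[Q_1,r]$ has finite rank, then $[Q_1,r]$ belongs to the
algebraic tensor product $M\otimes M$.
\end{thm}

\begin{proof}
Since $[Q_1,r]^*=-[Q_1,r^*]$, it suffices to show that the range of $[Q_1,r]$
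lies in $M$. Both commutators $[Q_j,r]$ have finite rank, so the spaces
\[
\W_j=(1-Q_j)\,r\,\F_{j'}\subseteq\F_j
\]
are finite-dimensional. The range of
$[Q_1,r]=Q_1r(1-Q_1)-(1-Q_1)rQ_1$ lies in $\W_1+\W_2+\C1$. We will prove that
$\W_j\subseteq M$.

The space $\W_j$ is spanned by the vectors $\xi=(1-Q_j)(rw)$, where
$w\in\F_{j'}$ is a word. For such a vector we have $\xi=\tau(\xi)+Q_{j'}\xi$, with
$Q_{j'}\xi\in\F_{j'}\otimes L^2(M_{j'})^\circ$. Take a word $w'\in\F_{j'}$ and an
element $y\in M_{j'}^\circ$, and let $E_{j'}$ be the conditional expectation onto
$M_{j'}$. Then
\[
\langle Q_{j'}\xi,w'y\rangle=\tau(y^*w'^*rw)
=\langle(1-Q_{j'})(rwy^*),w'\rangle=\langle E_{j'}(w'^*rw),y\rangle .
\]
Here $wy^*$ is a word in $\F_j$. So the third expression shows that contracting
$Q_{j'}\xi$ with $y$ gives an element of $\W_{j'}$. Hence
$Q_{j'}\xi\in\W_{j'}\otimes L^2(M_{j'})^\circ$. The fourth expression shows that
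contracting $Q_{j'}\xi$ with $w'$ gives a bounded element. The functionals
$\langle\,\cdot\,,w'\rangle$ span the dual of the finite-dimensional space
$\W_{j'}$, so in fact $Q_{j'}\xi\in\W_{j'}\otimes M_{j'}^\circ$.

Let $\Xi_j$ be a row whose entries form an orthonormal basis of $\W_j$. We have
shown that
\begin{equation}\label{eq:rec}
\Xi_j=\kappa_j+\Xi_{j'}K_{j'},
\end{equation}
where $\kappa_j$ is a complex row and $K_{j'}$ is a matrix over $M_{j'}^\circ$.
Let $\Pi_n$ denote either of the two alternating products of $n$ factors
$K_1,K_2$. For a matrix, let $\|\cdot\|_2^2$ be the sum of the squared
$L^2$-norms of its entries.

Iterating \eqref{eq:rec}, we see that the component of $\Xi_j$ of word length at
least $n$ is $\Xi_l\Pi_n$, where $K_l$ is the first factor of $\Pi_n$. By
orthonormality and the isometry noted above, this component has norm
$\|\Pi_n\|_2$. Thus $\|\Pi_n\|_2\to0$. The same isometry and the Cauchy--Schwarz
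inequality show that $\|\cdot\|_2$ is submultiplicative on alternating products.
Consequently,
\[
\|\Pi_n\|_2\le C\theta^n\qquad\text{for some }0<\theta<1 .
\]

To pass to operator norms, we use the decomposition behind the Haagerup and
Khintchine inequalities for free products \cite{RX06}. Let $L_j$ be the
projection onto the closed span of the words beginning in $M_j^\circ$. We have
$(1-L_j)K_j(1-L_j)=0$, so $K_j=K_j^++K_j^0+K_j^-$, where
\[
K_j^+=L_jK_j(1-L_j),\qquad K_j^0=L_jK_jL_j,\qquad K_j^-=(1-L_j)K_jL_j .
\]
Since $L_1L_2=0$, only $2n+1$ terms survive in the expansion of $\Pi_n$. Each
consists of a block of $+$ factors, then at most one $0$ factor, then a block of
$-$ factors. A block of $h$ factors of type $+$ acts by concatenation, so its norm
is at most $\|\Pi_h\|_2$. Taking adjoints gives the same bound for a block of
type $-$. As the $K_j$ are bounded, we obtain $\|\Pi_n\|\le C'(2n+1)\theta^n$.

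The component of $\Xi_j$ of length exactly $n$ is $\kappa_l\Pi_n$. Hence the
expansion of $\Xi_j$ converges in operator norm, and $\W_j\subseteq M$.
\end{proof}

To apply this theorem to an admissible tuple $x$, fix an index $i$. Let $M_1$ be
the von Neumann algebra generated by $z_i$, and let $M_2$ be the one generated by
$y_i,c_i,d_i$ and the $x_j$ with $j\ne i$. Then $M=M_1*M_2\subseteq\M$ contains
$x$. Put
\[
\nabla_z(a\otimes b)=az\otimes b-a\otimes zb .
\]
For a pencil $A$, a row $a$ over $M$ and a column $b$ over $M$, formula
\eqref{eq:comm} gives
\begin{equation}\label{eq:pencil}
a\,[Q_1,A(x)]\,b=\nabla_{z_i}\Big(\sum_{\alpha,\beta}(A_i)_{\alpha\beta}\,
a_\alpha c_i\otimes d_ib_\beta\Big).
\end{equation}
We will need to know the kernel of $\nabla_z$.

\begin{lem}\label{lem:tensor}
Let $\mathcal X$ be a right $\C[z]$-module and $\mathcal Y$ a left
$\C[z]$-module. Let $\Theta=\sum_la_l\otimes b_l\in\mathcal X\otimes_\C\mathcal Y$,
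where both families are linearly independent, and suppose that
$\nabla_z\Theta=0$. Then the spans of the $a_l$ and of the $b_l$ are invariant
under $z$. If $\mathcal Y$ consists of rows over $\U$ and $z\in\M$ is normal, the
decomposition can be chosen so that $zb_l=\lambda_lb_l$ and
$a_lz=\lambda_la_l$ for some $\lambda_l\in\C$.
\end{lem}

\begin{proof}
Apply functionals dual to one of the two families to the equation
$\sum a_lz\otimes b_l=\sum a_l\otimes zb_l$. This gives the invariance. For normal
$z$, the equation $(z-\lambda)^2b=0$ implies $(z-\lambda)b=0$. So $z$ is
diagonalizable on the span of the $b_l$. Take the $b_l$ to be eigenvectors and
compare their coefficients.
\end{proof}

The next lemma computes the kernel of a pencil. Results of this kind are due to
Shlyakhtenko and Skoufranis \cite{SS15} and to \cite{MSY23}. For free normal
tuples, the maximality of the rank in part (3) is due to Arizmendi, C\'ebron,
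Speicher and Yin \cite{ACSY}. We give a proof because we need the signs of the
coefficients, as well as variables of type (b).

\begin{lem}\label{lem:ker}
Let $x$ be admissible, and let $A$ be a pencil, not necessarily square. Let
$\delta=\dim\ker A(x)$, and let $V$ be the smallest subspace such that
$\ker A(x)\subseteq V\otimes L^2(\M)$.
\begin{enumerate}
\item If $x$ has no atoms, then $\delta$ is an integer.
\item If $x$ is non-resonant and $\delta$ is an integer, then
$\dim\sum_{i=0}^mA_iV\le\dim V-\delta$.
\item Let $x'$ be any tuple in a tracial von Neumann algebra such that
$\dim\ker(x_i'-\lambda)\ge t_{i\lambda}$ for all atoms of $x$. Then
$\dim\ker A(x')\ge\delta$. In particular, $\R_{x'}\subseteq\R_x$.
\end{enumerate}
\end{lem}

\begin{proof}
After restricting $A$ to $V$, we may assume that $V=\C^k$. Let $p$ be the
projection onto $\ker A(x)$. The map $\phi\mapsto\phi p$ is then injective on
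complex rows $\phi$.

Let $\mathcal L$ be the finite-dimensional space of all $1\times k$ pencils $\ell$
with $\ell(x)p=0$. It contains the rows of $A$. For each atom, put
\[
E_{i\lambda}=\{\phi:(x_i-\lambda)\phi p=0\},\qquad n_{i\lambda}=\dim E_{i\lambda}.
\]
For fixed $i$ these spaces are independent, since they correspond to distinct
eigenvalues. Choose a basis $(\phi_{i\lambda l})_l$ of each of them. The rows
$(X_i-\lambda)\phi_{i\lambda l}$ are linearly independent elements of
$\mathcal L$, and we call them \emph{special}. Complete them by $N$ further rows
to a basis of $\mathcal L$, and let $B$ be the pencil whose rows are this basis.
Then $\ker B(x)=\ker A(x)$.

The range of $B(x)$ lies under the diagonal projection $T$ that has the entry
$1-e_{i\lambda}$ in each special row and the entry $1$ in the other rows. We claim
that it is dense in the range of $T$. Let $q\le T$ be the projection onto its
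orthogonal complement there, so that $qB(x)=0$ and $q=qT$.

Fix $i\ge1$. Since $qB(x)=0=B(x)p$, we have $q[Q_1,B(x)]p=0$. Denote the columns
of $q$ by $q_\beta$ and the rows of $p$ by $p_\alpha$. By \eqref{eq:pencil}, the
tensor
\[
\sum_{\beta,\alpha}(B_i)_{\beta\alpha}\,q_\beta c_i\otimes d_ip_\alpha
\]
is annihilated by $\nabla_{z_i}$. We apply Lemma \ref{lem:tensor} and use the
linear independence of the $p_\alpha$. For type (b), the element $z_i$ has no
eigenvectors, and so $qB_i=0$. For type (a), we get
\[
qB_i=\sum_{\lambda,l}w_{i\lambda l}\,\phi_{i\lambda l},
\qquad w_{i\lambda l}(x_i-\lambda)=0,
\]
where the $w_{i\lambda l}$ are columns over $\M$. It follows that
\[
qB_0=-\sum_{i\ge1}qB_ix_i=-\sum_{i,\lambda,l}\lambda\,w_{i\lambda l}\,\phi_{i\lambda l}.
\]
Together these equations say that, as formal pencils with coefficients over $\M$,
\[
qB=\sum_{i,\lambda,l}w_{i\lambda l}\,(X_i-\lambda)\phi_{i\lambda l}.
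\]
The rows of $B$ are linearly independent over $\C$. Hence $q_\beta=0$ for each
non-special row, and $q_\beta=w_{i\lambda l}$ for each special row. In the second
case $q_\beta=q_\beta e_{i\lambda}$, while $q=qT$ gives $q_\beta e_{i\lambda}=0$.
So $q=0$, which proves the claim.

Comparing dimensions now gives
\[
\delta=k-N-\sum n_{i\lambda}(1-t_{i\lambda}),
\]
and (1) follows. Under the hypotheses of (2), all the $n_{i\lambda}$ vanish. The
rows of $A$ therefore span a space of dimension at most $N=k-\delta$, and this
dimension equals $\dim\sum_iA_iV$. For (3), note that
$\rank B(x')\le N+\sum n_{i\lambda}(1-t_{i\lambda})$ and
$\ker B(x')\subseteq\ker A(x')$.
\end{proof}

We finish this section with an operator version of the minimality criterion of
Cohn and Reutenauer \cite{CR99}.

\begin{lem}\label{lem:min}
Let $x$ be admissible and non-resonant.
\begin{enumerate}
\item Evaluation is injective on $\R_x$. If $x$ has no atoms, then $\R_x=\R$.
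\item Let $0\neq r\in\R_x$, and let $r=uA^{-1}v$ have the smallest size $k$ among
the representations with $A$ invertible at $x$. Then the entries of
$b=A(x)^{-1}v$ are linearly independent over $\C$, and so are those of
$a=uA(x)^{-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) A full pencil $A$ satisfies $\dim\sum_iA_iV\ge\dim V$ for every subspace $V$.
By Lemma \ref{lem:ker}(2), the dimension of its kernel at $x$ cannot be a positive
integer. If $x$ has no atoms, Lemma \ref{lem:ker}(1) then shows that every full
pencil is invertible at $x$.

Now let $r=uA^{-1}v\neq0$, with $A$ invertible at $x$. The pencil
$\left(\begin{smallmatrix}A&v\\u&0\end{smallmatrix}\right)$ is full. If $r(x)$
were zero, its kernel at $x$ would have dimension one, which we have just
excluded.

(2) Suppose that $\phi b=0$ for some complex row $\phi\ne0$. The kernel of the
$k\times(k+1)$ pencil $\widetilde A=(A,-v)$ at $x$ has dimension one. Its elements
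have the form $(b\zeta,\zeta)$. So Lemma \ref{lem:ker}(2) gives a subspace
$V\subseteq\ker\phi\oplus\C$ with
\[
\dim\sum_i\widetilde A_iV\le\dim V-1 .
\]
Adding the vector $(0,1)$ to $V$, if it is not already there, raises the right
side by one and the left side by at most one. We may therefore take
$V=V_1\oplus\C$ with $V_1\subseteq\ker\phi$. The inequality then says that $v$ and
all the spaces $A_iV_1$ lie in a subspace $V_2$ with $\dim V_2=\dim V_1<k$.

The restriction $A':V_1\to V_2$ is a square pencil. It is injective at $x$, hence
invertible at $x$. Moreover $r=u|_{V_1}A'^{-1}v$, which contradicts the choice of
$k$. For $a$, apply the same argument to the adjoint representation and to the
tuple $x^*$, which is also admissible and non-resonant.
\end{proof}

\section{Convergence of the norm and trace without the domain condition}

We first show that boundedness passes from a rational function to the
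coefficients of its difference quotients. The use of left and right denominators
in the proof is taken from Linnell \cite{Lin00}.

\begin{lem}\label{lem:coef}
Let $x$ be admissible and non-resonant, let $A$ be invertible at $x$, and let
$u,v$ be a complex row and a complex column. Put $a=uA(x)^{-1}$ and
$b=A(x)^{-1}v$. If $\rho=uA(x)^{-1}v$ is bounded, then
\[
\sum_{\alpha,\beta}(A_i)_{\alpha\beta}\,a_\alpha\otimes b_\beta\in\M\otimes\M
\qquad(1\le i\le m).
\]
\end{lem}

\begin{proof}
Fix $i$, and let $M=M_1*M_2$ be as in \eqref{eq:pencil}. The elements
\[
f=\Big(1+\sum_\alpha a_\alpha a_\alpha^*\Big)^{-1/2},\qquad
g=\Big(1+\sum_\beta b_\beta^*b_\beta\Big)^{-1/2}
\]
of $M$ are injective and have dense range, and $fa$ and $bg$ are bounded. We have
$fu=(fa)A(x)$ and $vg=A(x)(bg)$, and also $\rho g=u(bg)$ and $f\rho=(fa)v$. These
give the following identity between bounded operators on $L^2(M)$:
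\[
f[Q_1,\rho]g=(fa)A(x)Q_1(bg)-(fa)Q_1A(x)(bg)=-(fa)[Q_1,A(x)](bg).
\]
The right side has finite rank. Hence $[Q_1,\rho]$ has finite rank, and by Theorem
\ref{thm:kron} it lies in $M\otimes M$. We now use \eqref{eq:pencil} and cancel $f$
and $g$, which are invertible in $\U$. This yields
\[
\nabla_{z_i}\Theta\in\M\otimes\M,\qquad\text{where }
\Theta=\sum_{\alpha,\beta}(A_i)_{\alpha\beta}\,a_\alpha c_i\otimes d_ib_\beta .
\]

The quotient $\U/\M$ is a right $\C[z_i]$-module, and the image of $\Theta$ in
$(\U/\M)\otimes\U$ is annihilated by $\nabla_{z_i}$. Suppose that this image is
not zero. By Lemma \ref{lem:tensor}, the span of the $d_ib_\beta$ then contains
some $w\ne0$ with $(z_i-\lambda)w=0$.

For type (b) this is impossible, since $z_i$ has no atoms. For type (a), we have
$w=h(x)$ for some $h\in\R_x$. Lemma \ref{lem:min}(1) gives $(X_i-\lambda)h=0$ in
the skew field $\R$, and so $h=0$, which is again a contradiction.

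Thus $\Theta\in\M\otimes\U$. The same argument with the two sides exchanged gives
$\Theta\in\U\otimes\M$, and hence $\Theta\in\M\otimes\M$. Finally, $c_i$ and $d_i$
can be removed because they are invertible in $\M$.
\end{proof}

For matrix points, difference quotients are used in \cite{Vol17} to identify
domains in terms of minimal pencils. The lemma allows a similar argument at the
single point $x$.

\begin{thm}\label{thm:domain}
Let $x$ be admissible and non-resonant, and let $r\in\R_x$. Then $r(x)$ is bounded
if and only if $x$ lies in the domain of $r$.
\end{thm}

\begin{proof}
Only one implication needs proof. Assume that $r(x)$ is bounded and that $r\ne0$.
Take $u,A,v,a,b$ as in Lemma \ref{lem:min}(2).

The $b_\beta$ are linearly independent, so Lemma \ref{lem:coef} shows that $aA_i$
is bounded for each $i\ge1$. Then $aA_0=u-\sum_{i\ge1}aA_ix_i$ is bounded too.
Since $A$ is full, the columns of $A_0,\dots,A_m$ span $\C^k$. Hence $a$ is
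bounded.

We can therefore apply Lemma \ref{lem:coef} again, with $v$ replaced by each of
the standard basis vectors. The $a_\alpha$ are linearly independent, so
$A_iA(x)^{-1}$ is bounded for each $i\geq1$. The same is then true of
\[
A_0A(x)^{-1}=1-\sum_{i\ge1}x_iA_iA(x)^{-1}.
\]
The rows of $A_0,\dots,A_m$ span $\C^k$, so $A(x)^{-1}$ is bounded.
\end{proof}

\begin{proof}[Proof of the main theorem]
Lemma \ref{lem:min}(1) shows that every $r$ is defined at $x$ when there are no
atoms.

We begin with (2). Theorem \ref{thm:domain} gives a representation $r=uA^{-1}v$
with $A(x)^{-1}$ bounded. From this point on, (2) is Yin's theorem, and we recall
the argument. The inverse of $A(x)$ has its entries in the unital
$\mathrm C^*$-algebra $C^*(x)$ generated by $x$. Strong convergence gives an
isometric unital $*$-homomorphism
\[
\pi:C^*(x)\to\prod_n\mathcal A^{(n)}\Big/\bigoplus_n\mathcal A^{(n)},
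\qquad x\mapsto(x^{(n)})_n .
\]
So $A(x^{(n)})$ has a uniformly bounded inverse for large $n$, and the sequence
$(r(x^{(n)}))_n$ represents $\pi(r(x))$. If a sequence $(w_n)_n$ represents
$\pi(w)$, then approximating $w$ by $*$-polynomials shows that $\|w_n\|\to\|w\|$
and $\tau^{(n)}(w_n)\to\tau(w)$. Applying this to $*$-polynomials in $x$ and $r(x)$
proves (2).

For (1), it remains to show that $r(x)$ is bounded whenever
$\|r(x^{(n)})\|\le C$ along a subsequence. Form a tracial ultraproduct along this
subsequence. By the convergence of moments, it contains $W^*(x)$, with $x$
represented by $(x^{(n)})_n$. It also contains the element
$\rho=(r(x^{(n)}))_n$, which has norm at most $C$.

Fix a representation of $r$ with $A$ invertible at $x$. Inequality
\eqref{eq:rank} holds at each $x^{(n)}$ in the subsequence. It passes to the
ultraproduct, because
\[
\rank T=\sup_{\varepsilon>0}\,(\mathrm{Tr}\otimes\tau)
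\big(T^*T(T^*T+\varepsilon)^{-1}\big).
\]
Eliminating $A(x)$ gives $r(x)=\rho$, so $r(x)$ is bounded.

For (3), the Cayley transform $w=(r-\mathrm i)(r+\mathrm i)^{-1}$ is defined at $x$
and at every $x^{(n)}$, and its values there are unitary. By (2), $w(x^{(n)})$
converges strongly to $w(x)$. Thus $\|h(w(x^{(n)}))\|\to\|h(w(x))\|$ for every
continuous function $h$ on the unit circle. This implies Hausdorff convergence of
the spectra, and the inverse Cayley transform gives (3).
\end{proof}

Next we show that resonance is a real obstruction.

\begin{thm}\label{thm:sharp}
Let $x_1,\dots,x_m$ be free and self-adjoint, let $x_m$ have no atoms, and suppose
that $x$ is resonant. Then there exist $r\in\R_x$ with $r(x)=0$, and self-adjoint
tuples $x^{(n)}$ converging strongly to $x$, such that every $r(x^{(n)})$ is
defined and unbounded.
\end{thm}

\begin{proof}
We first construct $f\in\R_x$ with $f\ne0$ and $f(x)=0$. Suppose that
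$\sum n_{i\lambda}t_{i\lambda}=N$ is a positive integer. Let $Y$ be the diagonal
pencil in which each $X_i-\lambda$ occurs $n_{i\lambda}$ times, and let $k$ be its
size. Then $Y(x)$ has the integer rank $l=k-N$. If $l=0$, we take $f$ to be a
diagonal entry of $Y$.

Suppose that $l\ge1$. Then some $x_i$ with $i<m$ is not a scalar, and we fix such
an $i$. Let $w$ be a Haar unitary free from $x$, and put
$x'=(x_1,\dots,x_{m-1},w)$. For a large integer $J$, define
\[
G_j=\sum_{h=(j-1)J+1}^{jJ}X_m^{h}X_iX_m^{-h}\in\R_{x'}\qquad(1\le j\le2kl).
\]
The conjugates of $W^*(x)$ by the powers of $w$ are free. So
$x_1,\dots,x_{m-1}$ and the $G_j(x')$ form a free self-adjoint family. By
\cite{BV98}, a sum of free self-adjoint elements can have an atom only if the
summands have atoms whose masses $t_h$ satisfy $\sum_h(1-t_h)<1$. Hence the
$G_j(x')$ have no atoms when $J$ is large.

Arrange the $G_j$ into a $k\times l$ matrix $B$ and an $l\times k$ matrix $C$. We
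claim that $CYB$ is invertible at $x$. In a $\mathrm{II}_1$ factor containing $x$,
there is a $k\times l$ isometry $\beta$ onto the support of $Y(x)$, and
$\beta^*Y(x)\beta$ is injective. Now regard the entries of $B$ and $C$ as
independent variables, and apply Lemma \ref{lem:ker}(3) to the free family above.
We compare it with the tuple formed by $x_1,\dots,x_{m-1}$ and the entries of
$\beta$ and $\beta^*$. This shows that $(CYB)(x')$ is invertible. So $(CYB)^{-1}$
is a matrix over $\R_{x'}$. A second application of Lemma \ref{lem:ker}(3) gives
$\R_{x'}\subseteq\R_x$, which proves the claim.

The matrix $F=Y-YB(CYB)^{-1}CY$ is a Schur complement in
\[
\begin{pmatrix}C\\1\end{pmatrix}Y\begin{pmatrix}B&1\end{pmatrix}.
\]
Therefore $\rank F=\rank Y-l$, both over $\R$ and at $x$. This rank is $N>0$ over
$\R$, and it is $0$ at $x$. We take $f$ to be a non-zero entry of $F$.

Now let $s_1,\dots,s_{m-1}$ be free semi-circular elements, free from $x$, and put
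\[
x^{(n)}=(x_1+s_1/n,\dots,x_{m-1}+s_{m-1}/n,\,x_m).
\]
These tuples are admissible and have no atoms. They converge to $x$ in norm, and
hence strongly. For real $\lambda$, the function $r_\lambda=f(X_m-\lambda)^{-1}$ is
defined at $x$ and vanishes there.

Write $f=uA^{-1}v$. The $r_\lambda$ are linearly independent, and the spectrum of
$x_m$ is uncountable. So we can choose $\lambda$ in this spectrum such that
$r=r_\lambda$ is not in the span of the entries of $uA^{-1}$.

Suppose that $r(x^{(n)})$ is bounded. We apply Lemma \ref{lem:coef} at $x^{(n)}$,
with index $m$, to the representation
\[
r=\begin{pmatrix}u&0\end{pmatrix}
\begin{pmatrix}A&-v\\0&X_m-\lambda\end{pmatrix}^{-1}
\begin{pmatrix}0\\1\end{pmatrix}.
\]
With $a=uA(x^{(n)})^{-1}$, $b=A(x^{(n)})^{-1}v$ and $g=(x_m-\lambda)^{-1}$, we get
\[
\sum_{\alpha,\beta}(A_m)_{\alpha\beta}\,a_\alpha\otimes b_\beta g
+r(x^{(n)})\otimes g\in\M\otimes\M .
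\]
By Lemma \ref{lem:min}(1), $r(x^{(n)})$ is not in the span of the $a_\alpha$. Hence
$g$ is bounded, which contradicts the choice of $\lambda$.
\end{proof}

We close with two remarks on the scope of the main theorem.

First, it is not enough to assume that every rational function is defined at $x$.
Let $s_1,s_2$ be free semi-circular elements, and put $x=(s_1,s_1s_2s_1)$. This
substitution is an automorphism of $\R$, so $\R_x=\R$. For
$r=X_1^{-1}X_2X_1^{-1}$, the value $r(x)=s_2$ is bounded. However, the tuples
$x^{(n)}=(s_1,s_1s_2s_1+1/n)$ converge strongly to $x$, and
$r(x^{(n)})=s_2+s_1^{-2}/n$ is unbounded. On the other hand, an arbitrarily small
free semi-circular perturbation makes any tuple admissible and free of atoms. So
the limits covered by the theorem are dense for strong convergence.

Secondly, the convergence of traces in (2) does not extend to unbounded
integrable values. Let $x$ have density $2t$ on $[0,1]$, so that $\tau(x^{-1})=2$.
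Let $x^{(n)}$ be the $n\times n$ diagonal matrix with entries $n^{-2}$ and
$\sqrt{j/n}$ for $2\le j\le n$. Then $x^{(n)}$ converges strongly to $x$, but the
normalized trace of its inverse is at least $n$. A trace statement for unbounded
$r(x)$ therefore needs more information than strong convergence provides.

\end{document}
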